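# Which Pairs of Primal and Dual Sets Occur in the General S-Procedure?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general S-procedure can be tested on a projection of the epigraph of the perturbation function, or on a projection of the epigraph of its conjugate. We study which pairs of sets come from one closed convex function, in finite dimension and with feasible primal and dual problems. Without a duality gap, three classical conditions characterize these pairs. With a gap there is a further constraint, an inequality for random pairs of perturbations. Together with the classical conditions, it is sufficient up to the relative boundaries of two faces, and it characterizes the pairs of primal and dual value functions with bounded domains.

*Keywords:* S-procedure, perturbational duality, value function, duality gap, projections of convex sets.

*2020 Mathematics Subject Classification:* 90C46, 90C25, 52A41.

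## 1. Introduction

Let $X$, $Y$ be finite-dimensional real vector spaces with duals $X'$, $Y'$, and let $F$ belong to the set $\Gamma(X\times Y)$ of proper lower semicontinuous convex functions. Volle and Barro [10] call the $S_F$-procedure *valid* when
$$F(x,0)\ge 0\quad\text{for all }x\in X \tag{1}$$
implies
$$\exists\lambda\in Y'\ \text{ such that }\ F(x,y)+\langle\lambda,y\rangle\ge0\quad\text{for all }(x,y)\in X\times Y. \tag{2}$$
They study this property through the sets
$$\mathcal F:=\{(y,r):\exists x,\ F(x,y)\le r\},\qquad \mathcal F^\#:=\{(x',s):\exists\mu,\ F^*(x',\mu)\le s\},$$
whose lower envelopes are the value functions $h_F(y):=\inf_xF(x,y)$ and $\varphi_F(x'):=\inf_\mu F^*(x',\mu)$.

By Theorem 2.2 of [10], validity can be read on $\mathcal F$. By Theorem 4.1 of [10], it can also be read on $\mathcal F^\#$ when $F(\cdot,0)\not\equiv+\infty$. After translation, $\mathcal F$ decides all the *shifted* procedures, those of $F(\cdot,\cdot+y)-r$. Likewise $\mathcal F^\#$ decides all the *tilted* ones, those of $F-\langle x',\cdot\rangle+s$. The two sets must give the same answer for $F$ itself. We ask what else ties them together.

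**Definition 1.1.** A *pair* consists of two convex sets $\mathcal A\subset Y\times\mathbb R$ and $\mathcal B\subset X'\times\mathbb R$, each stable under upward translation and meeting the vertical axis $\{0\}\times\mathbb R$. It is *realizable* if $(\mathcal A,\mathcal B)=(\mathcal F,\mathcal F^\#)$ for some $F\in\Gamma(X\times Y)$. □

Meeting the axes expresses that the primal and dual problems are feasible. To a pair we attach
$$h(y):=\inf\{r:(y,r)\in\mathcal A\},\qquad \varphi(x'):=\inf\{s:(x',s)\in\mathcal B\},$$
$$D:=\operatorname{dom}h,\qquad D^\#:=\operatorname{dom}\varphi,\qquad f:=\varphi^*,\qquad g:=h^*.$$
If $F$ realizes the pair, then $f=F(\cdot,0)$ and $g=F^*(0,\cdot)$, and three classical conditions hold. The last one is [7] Theorem 16.3.

- **(A1)** $\mathcal A$ and $\mathcal B$ are $\sigma$-compact.
- **(A2)** $(0,r)\in\mathcal A$ if and only if $f(x)\le r$ for some $x$, and $(0,s)\in\mathcal B$ if and only if $g(\mu)\le s$ for some $\mu$.
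- **(A3)** $\mathcal A$ is closed if $0\in\operatorname{ri}D^\#$, and $\mathcal B$ is closed if $0\in\operatorname{ri}D$.

A pair satisfying (A1)–(A3) is called *admissible*.

The problem for one set alone goes back to Klee [5], who showed that convex $F_\sigma$ sets are projections of closed convex sets. The possible states of a single conic primal-dual problem are classified in [3]. The duality gap as a function of the objective and the right-hand side is studied in [8], [9], [11]. Ma and Sun [6] prescribe simultaneously the facial dimensions of a convex body and of its polar. To our knowledge, the joint problem for $\mathcal F$ and $\mathcal F^\#$, or for $h_F$ and $\varphi_F$, has not been considered.

### 1.1. Notation

We write $\operatorname{co}$, $\operatorname{ri}$, $\operatorname{rbd}$ for the convex hull, the relative interior and the relative boundary. A bar denotes the closure of a set or the lower semicontinuous hull of a function. The strict epigraph is $\operatorname{epi}_s$, and $\delta_C$ is the indicator function of $C$.

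For an admissible pair, (A2) shows that $f$ and $g$ are proper and bounded below. Hence $\overline{\mathcal A}=\operatorname{epi}\bar h=\operatorname{epi}g^*$ and $\overline{\mathcal B}=\operatorname{epi}\bar\varphi=\operatorname{epi}f^*$. The *primal* and *dual values*
$$\alpha:=h(0)=\inf f=-\bar\varphi(0),\qquad \beta:=\bar h(0)=-\inf g=-\varphi(0)$$
are finite, and $\alpha-\beta\ge0$ is the *duality gap*. Every statement has a symmetric one, obtained by exchanging $F$ and $F^*$.

For a convex set $C\ni0$, let $\operatorname{lin}C:=\mathbb R_+C\cap(-\mathbb R_+C)$. The smallest face of $C$ containing $0$ is $C\cap\operatorname{lin}C$, and it is a neighborhood of $0$ in the subspace $\operatorname{lin}C$. Moreover,
$$c_1,\dots,c_k\in\mathbb R_+C,\quad \textstyle\sum_i c_i\in\operatorname{lin}C\quad\Longrightarrow\quad c_1,\dots,c_k\in\operatorname{lin}C. \tag{3}$$
In particular $C\setminus\operatorname{lin}C$ is convex. We set
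$$Y_0:=\operatorname{lin}D,\qquad D_0:=D\cap Y_0,\qquad \mathcal A_0:=\mathcal A\cap(Y_0\times\mathbb R),$$
$$Y_1:=\operatorname{lin}(\operatorname{dom}\bar h),\qquad \mathcal A_1:=\overline{\mathcal A}\cap(Y_1\times\mathbb R),$$
and define $X_0'$, $D_0^\#$, $\mathcal B_0$, $X_1'$, $\mathcal B_1$ symmetrically. Thus $\mathcal A_0\subset\mathcal A_1$ and $\mathcal B_0\subset\mathcal B_1$. The functions
$$f_1(x):=\sup_{(x',s)\in\mathcal B_1}\big(\langle x',x\rangle-s\big),\qquad g_1(\mu):=\sup_{(y,r)\in\mathcal A_1}\big(\langle\mu,y\rangle-r\big)$$
satisfy $f_1\le f$ and $g_1\le g$. They attain their minima $\alpha$ and $-\beta$, because $\bar\varphi+\delta_{X_1'}$ and $\bar h+\delta_{Y_1}$ are subdifferentiable at $0$.

Throughout, $a=(y,r)$ and $b=(x',s)$. For $e=(x,a)$ and $e'=(\mu,b)$ we put
$$[e,e']:=r+s-\langle x',x\rangle-\langle\mu,y\rangle .$$
We write $[L,L^\#]\ge0$ when this bracket is nonnegative on $L\times L^\#$. This property passes to closed convex hulls. For $L\subset X\times Y\times\mathbb R$, let $L(0):=\{(x,r):(x,0,r)\in L\}$, and similarly on the dual side. Vectors of $X$ and $Y'$ act by translation of the first variable.

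### 1.2. Main results

Theorem 4.2 shows that an admissible pair is realizable if $\alpha=\beta$, if $0$ is an extreme point of $D$ or $D^\#$, or if $X$ or $Y$ has dimension one. In these cases the classical conditions are the only ties between $\mathcal F$ and $\mathcal F^\#$. In general there are others.

**Example 1.2.** Let $X=Y=\mathbb R^2$ and $p,q\ge1$. Define
$$h(v,w)=\begin{cases}0& v>0\\ |1-w|^p& v=0\\ +\infty& v<0,\end{cases}\qquad \varphi(u,z)=\begin{cases}-1& u>0\\ |1-z|^q-1& u=0\\ +\infty& u<0.\end{cases}$$
Here $g=\delta_{\mathbb R_-\times\{0\}}$ and $f=1+\delta_{\mathbb R_-\times\{0\}}$. So $(\operatorname{epi}h,\operatorname{epi}\varphi)$ is admissible for all $p,q$, with $\alpha=1$ and $\beta=0$. By Corollary 4.5, it is realizable if and only if $p=q=2$. □

The constraint behind this example is a randomized form of weak duality.

**Definition 1.3.** The sets $\mathcal A,\mathcal B$ satisfy **(R)** if $\mathbb E[r+s]\ge0$ for every random element $(a,b)$ of $\overline{\mathcal A}\times\overline{\mathcal B}$, with finitely many values, such that
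$$\mathbb E[y\mid b]=0,\qquad \mathbb E[x'\mid a]=0,\qquad \mathbb P(a\notin\mathcal A\text{ and }b\notin\mathcal B)=0. \quad\square$$

Theorem 2.1 proves that (R) is necessary. Theorem 3.2 gives an exact criterion for realizability that reduces the problem to the faces $\mathcal A_0$, $\mathcal B_0$. Theorem 5.1 proves that an admissible pair satisfying (R) is realizable up to the relative boundaries of these faces, and Example 5.3 shows that this exception cannot be dropped. Corollary 5.2 characterizes the pairs $(h_F,\varphi_F)$ among functions that are finite at the origin and have, for instance, bounded domains.

Passing to minimal faces is the idea of facial reduction [4]. Conditions of the kind used in (R), and their multipliers, are familiar from bi-martingales [1] and martingale transport [2].

## 2. A necessary condition via random pairs

The next result needs neither convexity nor finite dimension.

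**Theorem 2.1.** *Let $X,Y$ be locally convex Hausdorff spaces, $X'$ carrying the $w^*$-topology. For every $F:X\times Y\to\overline{\mathbb R}$, the sets $\mathcal F,\mathcal F^\#$ satisfy (R).*

**Proof.** For $a\in\mathcal F$ choose $\xi(a)$ with $F(\xi(a),y)\le r$. For $b\in\mathcal F^\#$ choose $\eta(b)$ with $F^*(x',\eta(b))\le s$. Set $\xi=0$ and $\eta=0$ elsewhere. For $(a,b)$ as in Definition 1.3, the random variable $\Delta:=[(\xi(a),a),(\eta(b),b)]$ has mean $\mathbb E[r+s]$. On the event $\{a\in\mathcal F,\ b\in\mathcal F^\#\}$ we have $\Delta\ge0$ by the Fenchel inequality.

Now condition on a value $b\notin\mathcal F^\#$, so that $a\in\mathcal F$ almost surely. Put $\hat x:=\mathbb E[\xi(a)\mid b]$ and $\hat r:=\mathbb E[r\mid b]$. Averaging the Fenchel inequality and using $\mathbb E[y\mid b]=0$ gives
$$\hat r+s_1\ge\langle x_1',\hat x\rangle\quad\text{for all }(x_1',s_1)\in\mathcal F^\#.$$
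By continuity this holds at $b$, which means $\mathbb E[\Delta\mid b]\ge0$. Symmetrically, $\mathbb E[\Delta\mid a]\ge0$ for every value $a\notin\mathcal F$. The three events considered partition the probability space, so $\mathbb E\Delta\ge0$. □

## 3. Realization via minimal faces

We first show that $\mathcal F$ can be made smaller without changing $\mathcal F^\#$. The function $\tau$ below is a variant of Klee's construction.

**Lemma 3.1.** *Let $F\in\Gamma(X\times Y)$ be such that $\mathcal F$ and $\mathcal F^\#$ meet the vertical axes and $0\notin\operatorname{ri}\operatorname{dom}\varphi_F$. Let $\mathcal A$ be convex, $\sigma$-compact and stable under upward translation. Assume that $\mathcal A\subset\mathcal F\subset\overline{\mathcal A}$, and that $\mathcal A$ and $\mathcal F$ agree on the axis. Then $(\mathcal A,\mathcal F^\#)$ is realizable.*

**Proof.** Let $f:=F(\cdot,0)$, which is bounded below and satisfies $\operatorname{epi}f^*=\overline{\mathcal F^\#}$. Fix $\hat b=(\hat x',\hat s)\in\operatorname{ri}\mathcal F^\#$. The function $\ell(x,r):=r+\hat s-\langle\hat x',x\rangle$ is nonnegative on $\operatorname{epi}f$.

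Write $\mathcal A=\bigcup_{j\ge1}A_j$ with $A_j$ compact, fix a norm, and set
$$T_1:=\bigcup_j\{(a,t):a\in A_j,\ t\ge j+|a|^2\},$$
$$T_2:=\{((0,r),t):\exists x,\ f(x)\le r,\ \ell(x,r)\le2t\}.$$
Both sets lie in $\mathcal A\times\mathbb R_+$, and their parts $\{t\le c\}$ are compact. For $T_2$ this follows from $\hat x'\in\operatorname{ri}\operatorname{dom}f^*$. Indeed, $f$ and $\ell$ are invariant under $(\operatorname{dom}f^*)^\perp$, and $f-\hat x'$ has compact sublevel sets modulo this subspace.

Let $\tau$ be the function with epigraph $\overline{\operatorname{co}}(T_1\cup T_2)$. We claim that
$$\operatorname{dom}\tau=\mathcal A,\qquad \tau(0,r)\le\tfrac12\ell(x,r)\quad\text{for all }(x,r)\in\operatorname{epi}f. \tag{4}$$
Only $\operatorname{dom}\tau\subset\mathcal A$ needs proof. By Carathéodory's theorem, a point $(a,t)\in\operatorname{epi}\tau$ is a limit of convex combinations $\sum_i\theta_{ik}(a_{ik},t_{ik})$ of a fixed number of points of $T_1\cup T_2$. Pass to a subsequence along which the weights converge and each $(a_{ik},t_{ik})$ stays in one of the two sets, and either converges there or has $t_{ik}\to\infty$.

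In the latter case $\theta_{ik}t_{ik}$ is bounded, so $\theta_{ik}\to0$. For $T_1$ we then have $\theta_{ik}a_{ik}\to0$. For $T_2$ we have $\theta_{ik}a_{ik}=(0,\theta_{ik}r_{ik})$ with $\liminf_k\theta_{ik}r_{ik}\ge0$. Hence $a\in\mathcal A+\{0\}\times\mathbb R_+=\mathcal A$, and (4) holds.

The set $T_2$ contains a half-line of direction $((0,1),\frac12)$, so $\tau(y,r+t)\le\tau(y,r)+t/2$ for $t\ge0$. Therefore
$$\{(x,y,r)\in\operatorname{epi}F:\ \tau(y,r)\le\ell(x,r)\}$$
is the epigraph of a function $G\ge F$. By (4), $G(\cdot,0)=f$, and $G\in\Gamma(X\times Y)$. Let $\mathcal G,\mathcal G^\#$ be its two sets.

Since $0\in\operatorname{rbd}\operatorname{dom}\varphi_F$, there is $x_0$ with $\langle\cdot,x_0\rangle\le0$ on $\operatorname{dom}\varphi_F$ and $\langle\hat x',x_0\rangle<0$. Translation in the direction $x_0$ maps $\operatorname{epi}F$ into itself and makes $\ell$ arbitrarily large. So $\mathcal G=\mathcal A$, and $\tau<\ell$ somewhere on the convex set $E:=\operatorname{epi}F\cap(X\times\mathcal A)$.

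From $G\ge F$ we get $\mathcal G^\#\supset\mathcal F^\#$. Conversely, let $G^*(x',\mu)\le s$ and put $m(e):=[e,(\mu,b)]$. Then $m\ge0$ at the points of $E$ where $\tau\le\ell$. Slater's multiplier theorem gives $\theta\ge0$ with $m\ge\theta(\ell-\tau)$ on $E$.

If $\theta=0$, then $m\ge0$ on $\operatorname{epi}F$, because $E$ contains $\operatorname{ri}\operatorname{epi}F$. Thus $b\in\mathcal F^\#$.

If $\theta>0$, put $\varepsilon:=\frac12\min(\theta,1)$. By (4), $m(x,0,r)\ge\varepsilon\ell(x,r)$ on $\operatorname{epi}f$. This says that $(b-\varepsilon\hat b)/(1-\varepsilon)\in\overline{\mathcal F^\#}$. Since $\hat b\in\operatorname{ri}\mathcal F^\#$, we obtain $b\in\mathcal F^\#$ again. □

**Theorem 3.2.** *For an admissible pair, the following statements are equivalent:*

(i) *The pair is realizable.*

(ii) *There are convex sets $L\subset X\times\mathcal A_0$ and $L^\#\subset Y'\times\mathcal B_0$ such that*

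- **(L1)** *their projections contain $\mathcal A_0\setminus\{(0,\alpha)\}$ and $\mathcal B_0\setminus\{(0,-\beta)\}$ respectively;*
- **(L2)** *$L(0)\subset\operatorname{epi}f$ and $L^\#(0)\subset\operatorname{epi}g$;*
- **(L3)** *$[L,L^\#]\ge0$.*

**Proof.** For (i)⇒(ii), take the parts of $\operatorname{epi}F$ and $\operatorname{epi}F^*$ lying over $Y_0$ and $X_0'$.

Assume (ii) and let $b\in\mathcal B$. The convex function
$$y\mapsto\inf\{r+s-\langle x',x\rangle:(x,y,r)\in L\}$$
has domain $D_0$ and is nonnegative at $0$ by (L2). Since $0\in\operatorname{ri}D_0$, it has a linear minorant $\mu$, and then $[L,(\mu,b)]\ge0$. So the $\sigma$-compact set
$$\{(\mu,b):\ b\in\mathcal B\setminus\mathcal B_0,\ [L,(\mu,b)]\ge0\}$$
projects onto $\mathcal B\setminus\mathcal B_0$. Write it as a union of compact sets $K_j^\#$, $j\ge1$. Define $K_j\subset X\times(\mathcal A\setminus\mathcal A_0)$ symmetrically.

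Let $K\subset X\times Y\times\mathbb R$ and $K^\#\subset Y'\times(\mathcal B\setminus\mathcal B_0)$ be compact. The convex hull of the $x'$-components of $K^\#$ is compact, and it misses $X_0'$ by (3). Strict separation and scaling give $x\in(X_0')^\perp$ with $[K+x,K^\#]\ge0$. Using this fact and its symmetric version, choose successively $x_1,\mu_1,x_2,\mu_2,\dots$, with $x_j\in(X_0')^\perp$ and $\mu_j\in Y_0^\perp$, such that
$$[K_j+x_j,\ K_i^\#+\mu_i]\ge0\quad(i<j),\qquad [K_i+x_i,\ K_j^\#+\mu_j]\ge0\quad(i\le j).$$
These translations do not change the brackets with $L^\#$ and $L$. Put
$$E:=L\cup\bigcup_j(K_j+x_j)\cup\{(x,0,r):f(x)\le r\},$$
$$E^\#:=L^\#\cup\bigcup_j(K_j^\#+\mu_j)\cup\{(\mu,0,s):g(\mu)\le s\}.$$
By (L1) and (A2), these sets project onto $\mathcal A$ and $\mathcal B$. We have $[E,E^\#]\ge0$. For the last piece of each union this follows from $f=\varphi^*$ and $g=h^*$, and for the other pieces from the construction. Define
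$$F(x,y):=\sup\{\langle x',x\rangle+\langle\mu,y\rangle-s:\ (\mu,x',s)\in E^\#\}.$$
Then $F\in\Gamma(X\times Y)$, and $\mathcal A\subset\mathcal F$, $\mathcal B\subset\mathcal F^\#$.

Moreover $F(\cdot,0)=f$, so $\mathcal F^\#\subset\operatorname{epi}f^*=\overline{\mathcal B}$. Also $F(x,y)\ge g^*(y)$, so $\mathcal F\subset\overline{\mathcal A}$ and $F^*(0,\cdot)=h_F^*=g$. By (A2), $\mathcal F$ and $\mathcal F^\#$ agree with $\mathcal A$ and $\mathcal B$ on the axes.

If $\mathcal F\ne\mathcal A$, then $\mathcal A$ is not closed. By (A3), $0\notin\operatorname{ri}D^\#=\operatorname{ri}\operatorname{dom}\varphi_F$, and Lemma 3.1 replaces $\mathcal F$ by $\mathcal A$ while keeping $\mathcal F^\#$. The symmetric step replaces $\mathcal F^\#$ by $\mathcal B$. □

Condition (L2) is hard to meet when $\inf f$ is not attained. The next lemma relaxes it.

**Lemma 3.3.** *In Theorem 3.2, the inclusion $L(0)\subset\operatorname{epi}f$ may be replaced by*

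- **(L2′)** *$L$ is $\sigma$-compact and $L(0)\subset\operatorname{ri}\operatorname{epi}f_1$*

*for the purpose of proving (i). The same holds, independently, for $L^\#$.*

**Proof.** Let $C:=\operatorname{epi}f$ and $W:=(X_1')^\perp$. By [7] Theorem 16.4, $\operatorname{epi}f_1=\overline{C+W}$, so $\operatorname{ri}\operatorname{epi}f_1=\operatorname{ri}C+W$. Translations by $W$ affect neither (L1) nor (L3). It therefore suffices to find a convex set $\tilde L$ with $\tilde L+W=L+W$ and $\tilde L(0)\subset C$.

If an affine function $m(x,r)=tr+s-\langle x',x\rangle$ is nonnegative on $C$, then $t\ge0$. Adding $r-\alpha$ to $m$ shows that $x'\in\mathbb R_+\operatorname{dom}\bar\varphi$. Applying this to $\pm m$, when $m$ vanishes on $C$, gives $C+W\subset\operatorname{aff}C$.

We claim that for every compact $K\subset\operatorname{ri}C+W$ and every $\theta_0\in\,]0,1]$ there is $w\in W$ with
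$$K+\theta w\subset\operatorname{ri}C\quad\text{for all }\theta\in[\theta_0,1]. \tag{5}$$
Enclose $K$ in a polytope with vertices in $\operatorname{ri}C+W$. It is then enough to solve a finite system $c_i+\theta_iw\in\operatorname{ri}C$, $i\le N$, with $c_i\in\operatorname{ri}C+W$ and $\theta_i\in\{\theta_0,1\}$.

Suppose there is no solution. By [7] Theorem 11.2, some affine function $m$ is positive on $(\operatorname{ri}C)^N$ and vanishes at $(c_i+\theta_iw)_i$ for every $w\in W$. Write $m$ as a sum of affine functions $m_i$ of the separate factors, with constants adjusted so that $m_i\ge0$ on $C$. The corresponding $x_i'$ belong to $\mathbb R_+\operatorname{dom}\bar\varphi$, and $\sum_i\theta_ix_i'\in W^\perp=X_1'$. By (3), each $x_i'$ lies in $X_1'$. So $m$ is invariant under $W^N$, whence $m((c_i)_i)>0$. This contradiction proves (5).

Write $L=\bigcup_jM_j$ with $M_j$ nonempty, compact and convex. We construct increasing compact convex sets $L_j\subset L+W$ with $L_j(0)\subset\operatorname{ri}C$. Take $L_1:=M_1+w_1$, with $w_1$ given by (5) for $K=M_1(0)$. Given $L_{j-1}$, consider the compact set
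$$\Sigma:=\{(\theta,c):\ 0\le\theta\le1,\ c\in((1-\theta)L_{j-1}+\theta M_j)(0)\}.$$
Its second projection $K$ lies in $\operatorname{ri}C+W\subset\operatorname{aff}C$, and $c\in\operatorname{ri}C$ when $\theta=0$. By compactness there is $\theta_0\in\,]0,1]$ such that $c\in\operatorname{ri}C$ whenever $(\theta,c)\in\Sigma$ and $\theta\le\theta_0$.

Take $w_j$ from (5). Then $c+\theta w_j\in\operatorname{ri}C$ for all $(\theta,c)\in\Sigma$. For $\theta\ge\theta_0$ this is (5), and for $\theta<\theta_0$ the point lies between $c$ and $c+\theta_0w_j$. So $L_j:=\operatorname{co}(L_{j-1}\cup(M_j+w_j))$ has the required properties, and we take $\tilde L:=\bigcup_jL_j$. □

## 4. Realizable pairs and the duality gap

Consider an admissible pair. Fix a minimizer $x_*$ of $f_1$, chosen to minimize $f$ if $f$ has a minimizer. Choose $\mu_*$ in the same way for $g_1$ and $g$. The function $\sigma(b):=s+\alpha-\langle x',x_*\rangle$ is nonnegative on $\mathcal B_0$. Since $0\in\operatorname{ri}D_0$, there is also $\lambda\in Y'$ such that $\rho(a):=r-\alpha-\langle\lambda,y\rangle$ is nonnegative on $\mathcal A_0$.

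**Lemma 4.1.** *For every such $\lambda$ there is a map $\xi:\mathcal A_0\to\operatorname{dom}f_1$ such that $L:=\operatorname{co}\{(\xi(a),a):a\in\mathcal A_0\}$ satisfies $L(0)\subset\operatorname{epi}f$ or (L2′), and*
$$\langle x',\xi(a)-x_*\rangle\le\tfrac12\big(\rho(a)+\sigma(b)\big)\quad\text{on }\mathcal A_0\times\mathcal B_0. \tag{6}$$

**Proof.** If $x_*$ minimizes $f$, take $\xi\equiv x_*$. Otherwise $(0,\alpha)\notin\mathcal A$ by (A2). Choose $(x_*+\nu,\alpha+c)\in\operatorname{ri}\operatorname{epi}f_1$, so that $c>0$, and put
$$\theta(a):=\tfrac12\min\{1,\rho(a)/c\},\qquad \xi(a):=x_*+\theta(a)\nu .$$
This map is continuous, so $L$ is $\sigma$-compact.

A point of $L(0)$ has the form $(x_*+\hat\theta\nu,\alpha+\hat\rho)$, where $\hat\theta$ and $\hat\rho$ are averages of $\theta$ and $\rho$ with the same weights, and $(0,\alpha+\hat\rho)\in\mathcal A$. Hence $\hat\rho>0$, so $0<\hat\theta<1$ and $\hat\theta c\le\hat\rho$. The point therefore lies vertically above, or on, the open segment from $(x_*,\alpha)$ to $(x_*+\nu,\alpha+c)$. This proves (L2′).

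Finally, $\langle x',\nu\rangle\le\sigma(b)+c$ on $\mathcal B_0$. Multiplying by $\theta(a)$ gives (6). □

**Theorem 4.2.** *An admissible pair is realizable in each of the following cases:*

(i) *$\alpha=\beta$.*

(ii) *$0$ is an extreme point of $D$ or of $D^\#$.*

(iii) *$\dim X=1$ or $\dim Y=1$.*

**Proof.** Let $\xi,L$ be given by Lemma 4.1, and $\eta,L^\#$ by its symmetric version. By Theorem 3.2 and Lemma 3.3, only (L3) has to be checked.

In case (i) we may take $\lambda=\mu_*$, and symmetrically $x_*$ on the dual side. The two applications of the lemma then involve the same functions $\rho$ and $\sigma$. Adding (6) and its symmetric version gives
$$[(\xi(a),a),(\eta(b),b)]=\rho(a)+\sigma(b)-\langle x',\xi(a)-x_*\rangle-\langle\eta(b)-\mu_*,y\rangle\ge0 .$$

In case (ii), say $Y_0=\{0\}$. Then $y=0$ on $L$ and $L(0)\subset\operatorname{epi}f_1$, so (L3) follows from $\mathcal B_0\subset\mathcal B_1$.

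In case (iii), say $\dim Y=1$. Either $Y_0=\{0\}$, or $0$ is interior to $D$ and $\alpha=\beta$. □

**Corollary 4.3.** *Let $F_1,F_2\in\Gamma(X\times Y)$ have no duality gap and the same finite optimal value. Assume that their primal problems are both solvable or both unsolvable, and likewise their dual problems. If $0\notin\operatorname{ri}\operatorname{dom}h_{F_1}$ and $0\notin\operatorname{ri}\operatorname{dom}\varphi_{F_2}$, there is $F\in\Gamma(X\times Y)$ with $\mathcal F=\mathcal F_1$ and $\mathcal F^\#=\mathcal F_2^\#$. In particular, $F$ has the same valid shifted procedures as $F_1$, and the same valid tilted procedures as $F_2$.*

**Proof.** The assumptions on values and solvability give (A2) for $(\mathcal F_1,\mathcal F_2^\#)$, and (A3) is void. Apply Theorem 4.2(i). □

We turn to positive gaps. For $y\in Y_0$ and $x'\in X_0'$ let
$$\gamma(y):=h(y)-\bar h(y),\qquad \gamma^\#(x'):=\varphi(x')-\bar\varphi(x').$$
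For a realizable pair these are the duality gaps of the problem shifted by $y$ and of the problem tilted by $x'$.

**Theorem 4.4.** *Consider an admissible pair such that $\bar h$ is finite and affine on all of $Y_0$, and $\bar\varphi$ is finite and affine on all of $X_0'$. The following statements are equivalent:*

(i) *The pair is realizable.*

(ii) *There is a bilinear form $Q$ on $X_0'\times Y_0$ such that*
$$\gamma(y)+\gamma^\#(x')\ge\alpha-\beta+Q(x',y)\quad\text{for all }(x',y)\in X_0'\times Y_0. \tag{7}$$

**Proof.** For $x'\in X_0'$ and $y\in Y_0$, the assumption gives
$$\langle x',x\rangle=\bar\varphi(x')+\alpha\quad(x\in\operatorname{dom}f_1),\qquad \langle\mu,y\rangle=\bar h(y)-\beta\quad(\mu\in\operatorname{dom}g_1). \tag{8}$$

Assume (i). We use the following fact. Suppose a convex set $K\subset U\times V$ projects onto a neighborhood of $0$ in $V$, and its only point over $0$ is $(0,0)$. Then $K$ lies in the graph of a linear map $V\to U$, because $\mathbb R_+K$ contains the opposite of each of its points.

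By (8), this applies to the set of all $(x|_{X_0'}-\bar\varphi|_{X_0'}-\alpha,\ y)$ with $(x,y)\in\operatorname{dom}F$ and $y\in Y_0$. It applies symmetrically to $F^*$. We obtain bilinear forms $Q_1,Q_2$ such that
$$\langle x',x\rangle=\bar\varphi(x')+\alpha+Q_1(x',y),\qquad \langle\mu,y\rangle=\bar h(y)-\beta+Q_2(x',y)$$
whenever $(x,y)\in\operatorname{dom}F$, $(x',\mu)\in\operatorname{dom}F^*$, $y\in Y_0$ and $x'\in X_0'$. Insert these in the Fenchel inequality and take the infimum over $x$ and $\mu$. This gives (7) with $Q=Q_1+Q_2$.

Assume (ii). Take $L,L^\#$ from Lemma 4.1 and a linear map $T:Y_0\to X$ with $\langle x',Ty\rangle=Q(x',y)$. Replace $L$ by its image under $(x,y,r)\mapsto(x+Ty,y,r)$. This changes neither its projection nor $L(0)$. By (8) and (7), we now have on $L\times L^\#$
$$[e,e']=(r-\bar h(y))+(s-\bar\varphi(x'))-(\alpha-\beta)-Q(x',y)\ge0 .$$
Theorem 3.2 and Lemma 3.3 give (i). □

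**Corollary 4.5.** *The pair of Example 1.2 is realizable if and only if $p=q=2$. Consequently, for nonzero spaces $X$ and $Y$, every admissible pair is realizable if and only if $\min(\dim X,\dim Y)=1$.*

**Proof.** Theorem 4.4 applies with $Y_0=X_0'=\{0\}\times\mathbb R$. It asks for a real $c$ such that
$$|1-w|^p+|1-z|^q\ge1+cwz\quad\text{for all }w,z\in\mathbb R .$$
Taking $z=1$ and differentiating at $w=0$ gives $c=-p$. Symmetrically $c=-q$, so $p=q$.

If $p<2$, the inequality fails for $z=-w$ and $w$ large. If $p>2$, take $w=t$ and $z=1-pt$ with $t\downarrow0$. The difference of the two sides is $\big(\frac{p(p-1)}2-p^2\big)t^2+o(t^2)<0$. If $p=2$, the difference is $(1-w-z)^2\geq 0$.

For spaces of larger dimension, extend $h$ and $\varphi$ by $+\infty$; condition (7) is unchanged. Theorem 4.2(iii) completes the proof. □

**Remark 4.6.** Suppose that, in Theorem 4.4, $\gamma$ and $\gamma^\#$ are finite and of subquadratic growth. Replacing $(x',y)$ by $(tx',\pm ty)$ in (7) and letting $t\to\infty$ gives $Q=0$. Realizability then reads $\alpha-\beta\le\inf\gamma+\inf\gamma^\#$. So a positive gap cannot be removable both by a shift in $Y_0$ and by a tilt in $X_0'$.

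## 5. Realization and the value functions

We now prove the converse of Theorem 2.1.

**Theorem 5.1.** *Let $(\mathcal A,\mathcal B)$ be an admissible pair satisfying (R).*

(i) *There is $F\in\Gamma(X\times Y)$ such that*
$$\mathcal A\setminus\operatorname{rbd}\mathcal A_0\subset\mathcal F\subset\mathcal A,\qquad \mathcal B\setminus\operatorname{rbd}\mathcal B_0\subset\mathcal F^\#\subset\mathcal B .$$
*In particular, $h_F=h$ outside $D_0\setminus\operatorname{ri}D_0$, and $\varphi_F=\varphi$ outside $D_0^\#\setminus\operatorname{ri}D_0^\#$.*

(ii) *If $f$ and $g$ are real-valued, there is $F\in\Gamma(X\times Y)$ with $h_F=h$ and $\varphi_F=\varphi$ everywhere.*

**Proof.** By Theorem 4.2 we may assume $\alpha>\beta$. Then $0\notin\operatorname{ri}D$ and $0\notin\operatorname{ri}D^\#$.

Let $\Pi:=(\mathcal A_0\times\mathcal B_1)\cup(\mathcal A_1\times\mathcal B_0)$. For a finitely supported $\pi:\Pi\to\mathbb R_+$ put
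$$\Phi(\pi):=\Big(\big(\textstyle\sum_b\pi(a,b)\,x'\big)_{a\in\mathcal A_1},\ \big(\sum_a\pi(a,b)\,y\big)_{b\in\mathcal B_1}\Big),\qquad c(\pi):=\textstyle\sum_{a,b}\pi(a,b)(r+s).$$
The map $\Phi$ takes its values in the vector space $V$ of pairs of finitely supported families. By (R), $\Phi(\pi)=0$ implies $c(\pi)\ge0$.

Every point of $\Pi$ lies in the support of some $\pi$ with $\Phi(\pi)=0$. Indeed, let $(a,b)\in\mathcal A_0\times\mathcal B_1$, the other case being symmetric. For small $\varepsilon>0$ there are $\tilde a\in\mathcal A_0$ over $-\varepsilon y$ and $\tilde b\in\mathcal B_1$ over $-\varepsilon x'$. Take the product of the weights $(\varepsilon,1)$ on $(a,\tilde a)$ and $(\varepsilon,1)$ on $(b,\tilde b)$.

It follows that the range of $\Phi$ is a linear subspace of $V$. On this subspace, $k(v):=\inf\{c(\pi):\Phi(\pi)=v\}$ is sublinear, and it is finite because $k(v)+k(-v)\ge0$. By the Hahn–Banach theorem, $k$ has a linear minorant, which extends to $V$. This linear form is given by maps $\xi:\mathcal A_1\to X$ and $\eta:\mathcal B_1\to Y'$. Evaluating it at point masses gives
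$$[(\xi(a),a),(\eta(b),b)]\ge0\quad\text{for all }(a,b)\in\Pi. \tag{9}$$
Let $N:=\overline{\operatorname{co}}\{(\xi(a),a):a\in\mathcal A_0\}$, and define $N^\#$ symmetrically. By (9), $[N,(\eta(b),b)]\ge0$ for all $b\in\mathcal B_1$. Hence
$$N(0)\subset\operatorname{epi}f_1,\qquad N^\#(0)\subset\operatorname{epi}g_1,\qquad [N,N^\#]\ge0 .$$

To prove (i), let $\mathcal A^\circ$ be the union of $\mathcal A\setminus\mathcal A_0$, of $\operatorname{ri}\mathcal A_0$, and of the part of $\mathcal A$ on the axis. It is convex by (3). Define $\mathcal B^\circ$ symmetrically. The new pair has the same closures, the same parts on the axes and the same spaces $Y_0,X_0'$ as the old one. It is admissible, since (A3) is void. Put
$$\tilde N:=\operatorname{co}\big(N\cup\{(x,0,r):f_1(x)\le r\}\big),\qquad L:=\operatorname{ri}\tilde N,$$
and define $\tilde N^\#$, $L^\#$ symmetrically.

We have $\tilde N(0)=\operatorname{epi}f_1$, and the projection of $\tilde N$ lies between $\mathcal A_0$ and $\overline{\mathcal A_0}\subset\mathcal A_1$. With the symmetric facts and the definitions of $f_1,g_1$, this gives $[\tilde N,\tilde N^\#]\ge0$. The set $L$ is $\sigma$-compact and projects onto $\operatorname{ri}\mathcal A_0$ by [7] Theorem 6.6. In particular it meets $\{y=0\}$, so $L(0)=\operatorname{ri}\operatorname{epi}f_1$ by [7] Corollary 6.5.1. Theorem 3.2 and Lemma 3.3 show that $(\mathcal A^\circ,\mathcal B^\circ)$ is realizable.

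To prove (ii), let $\mathcal A^\circ$ be the union of $\operatorname{epi}_sh=\mathcal A+\{0\}\times\,]0,\infty[$ and the part of $\mathcal A$ on the axis. Define $\mathcal B^\circ$ symmetrically. This pair is admissible and has envelopes $h,\varphi$. Put
$$L:=\big(N+\{(0,0)\}\times\,]0,\infty[\,\big)\cap(X\times\operatorname{epi}_sh),$$
and define $L^\#$ symmetrically. These sets are convex and $\sigma$-compact, and they satisfy (L1) and (L3) for the new pair. Since $f_1$ is real-valued, $L(0)\subset\operatorname{epi}_sf_1=\operatorname{ri}\operatorname{epi}f_1$, and likewise for $L^\#$. We conclude as before. □

**Corollary 5.2.** *Let $h$ on $Y$ and $\varphi$ on $X'$ be proper convex functions, finite at the origin. Assume that $h^*$ and $\varphi^*$ are real-valued, as happens when both domains are bounded, or that $D_0$ and $D_0^\#$ are relatively open. Then $(h,\varphi)=(h_F,\varphi_F)$ for some $F\in\Gamma(X\times Y)$ if and only if the following four conditions hold:*

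(a) *$\operatorname{epi}_sh$ and $\operatorname{epi}_s\varphi$ are $\sigma$-compact.*

(b) *$h(0)=-\bar\varphi(0)$ and $\varphi(0)=-\bar h(0)$.*

(c) *$h=\bar h$ if $0\in\operatorname{ri}D^\#$, and $\varphi=\bar\varphi$ if $0\in\operatorname{ri}D$.*

(d) *$\operatorname{epi}h$ and $\operatorname{epi}\varphi$ satisfy (R).*

**Proof.** Conditions (a)–(c) are necessary by (A1)–(A3). For (d), raise $r$ and $s$ by $\varepsilon>0$, apply Theorem 2.1, and let $\varepsilon\to0$.

Conversely, if $0\in\operatorname{ri}D^\#$, take $\mathcal A:=\operatorname{epi}h$; in this case $\varphi^*$ attains its infimum. Otherwise take $\mathcal A:=\operatorname{epi}_sh$, and add the point $(0,h(0))$ if $\varphi^*$ attains its infimum. Define $\mathcal B$ symmetrically. This pair is admissible and satisfies (R), so Theorem 5.1 applies. □

In Example 1.2 both faces are relatively open, and (7) depends only on $h$ and $\varphi$. So (R) fails there unless $p=q=2$. In particular, (R) does not follow from the classical conditions.

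The last example shows that the boundary exception in Theorem 5.1(i) is needed, even for value functions.

**Example 5.3.** Let $X=\mathbb R^3$ and $Y=\mathbb R^2$, with $x=(x_0,x_1,x_2)$, $x'=(u,z_1,z_2)$ and $y=(v,w)$. Set
$$\Omega:=\{x:\ x_1=0,\ 0<x_2\le1,\ x_0x_2\le-1\},\qquad \psi(z):=\max\{z_1,\ -z_1-2,\ |z_2|-1\}.$$
Then $\psi^*(\zeta)=1-\zeta_1$ if $|\zeta_1|+|\zeta_2|\le1$, and $\psi^*(\zeta)=+\infty$ otherwise. Define
$$h(v,w)=\begin{cases}0& v>0\\ 1-w& v=0,\ |w|\le1\\ +\infty&\text{else,}\end{cases}\qquad \varphi(u,z)=\begin{cases}\delta_\Omega^*(u,z)-1& u>0\\ \psi(z)& u=0\\ +\infty& u<0.\end{cases}$$
Since $\psi(z)\ge\max(z_2,0)-1=\delta^*_\Omega(0,z)-1$, the function $\varphi$ is convex. We have $f=1+\delta_\Omega$ and $g=\delta_{\mathbb R_-\times\{0\}}$, so $(\mathcal A,\mathcal B):=(\operatorname{epi}h,\operatorname{epi}\varphi)$ is admissible.

*The pair satisfies (R).* The centering conditions force $u=v=0$. Let $\Delta:=r+s-wz_1$ if $a\in\mathcal A$, and $\Delta:=r+s$ otherwise, so that $\mathbb E\Delta=\mathbb E[r+s]$.

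- If $a\in\mathcal A$ and $b\in\mathcal B$, then $\Delta\ge\psi^*(w,0)+\psi(z)-wz_1\ge0$.
- Given a value $b\notin\mathcal B$, we have $s\ge-1$ and $r\ge1-w$, so $\mathbb E[\Delta\mid b]\ge0$.
- Given a value $a\notin\mathcal A$, we have $r\ge0$ and $s\ge z_1$, so $\mathbb E[\Delta\mid a]\ge0$.

*No $F\in\Gamma(X\times Y)$ has value functions $h,\varphi$.* Suppose that one does. By the fact used in the proof of Theorem 4.4, there is $k\in\mathbb R^2$ such that $\mu_2=\langle z,k\rangle$ whenever $((0,z),\mu)\in\operatorname{dom}F^*$. The Fenchel inequality then gives
$$F(x,(0,w))\ge\psi^*(\zeta),\qquad\text{where }\zeta:=(x_1,x_2)+wk .$$
Take points of $\operatorname{dom}F$ over $(0,1)$ and $(0,-1)$, with corresponding vectors $\zeta^+$ and $\zeta^-$. Their midpoint lies in $\Omega\times\{0\}$, so $\zeta^++\zeta^-=(0,t)$ with $t>0$.

Keep $\zeta^-$ fixed. Since $h(0,1)=0$, we can take $\zeta_1^+$ arbitrarily close to $1$. So $\zeta_1^-=-1$, and hence $\zeta_1^+=1$. Both vectors lie in $\operatorname{dom}\psi^*$, so their second coordinates vanish. This contradicts $t>0$. □

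## References

[1] R. J. Aumann, S. Hart: *Bi-convexity and bi-martingales*, Israel J. Math. 54 (1986) 159–180.

[2] M. Beiglböck, P. Henry-Labordère, F. Penkner: *Model-independent bounds for option prices – a mass transport approach*, Finance Stoch. 17 (2013) 477–501.

[3] A. Ben-Israel, A. Charnes, K. O. Kortanek: *Duality and asymptotic solvability over cones*, Bull. Amer. Math. Soc. 75 (1969) 318–324.

[4] J. M. Borwein, H. Wolkowicz: *Regularizing the abstract convex program*, J. Math. Anal. Appl. 83 (1981) 495–530.

[5] V. Klee: *Some characterizations of convex polyhedra*, Acta Math. 102 (1959) 79–107.

[6] J. Ma, D. Sun: *Solution set dimensions in convex optimization and primal-polar facial signatures*, arXiv:2610.16901 (2026).

[7] R. T. Rockafellar: *Convex Analysis*, Princeton University Press, Princeton (1970).

[8] T. Tsuchiya, B. F. Lourenço, M. Muramatsu, T. Okuno: *Closing duality gaps of SDPs through perturbation*, arXiv:2304.04433 (2023).

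[9] N. T. Vinh, D. S. Kim, N. N. Tam, N. D. Yen: *Duality gap function in infinite dimensional linear programming*, J. Math. Anal. Appl. 437 (2016) 1–15.

[10] M. Volle, M. Barro: *General formulation of the S-procedure*, J. Convex Analysis 31/4 (2024) 1289–1304.

[11] C. Zălinescu: *On the duality gap and Gale's example in conic linear programming*, arXiv:2205.12631 (2022).
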